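# On the number of hyperplanes separating parametric convex polyhedral sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let one constraint row of a convex polyhedral set range over a $d$-dimensional polytope, and suppose that each resulting set is separable from a fixed convex polyhedral set, all sets having full dimension. We ask how many hyperplanes must be prepared so that, for every value of the row, one of them separates after the row is perturbed by at most $\varepsilon$. For fixed data and $\varepsilon\to0$, this number lies between constant multiples of $\varepsilon^{-a}$ and $\varepsilon^{-a}\log^d(1/\varepsilon)$. The exponent is determined by the faces at which the sets touch, and it has the form $a=g-1/k$ with positive integers satisfying $gk\le d+1$. Every such value occurs in a suitable dimension. Without perturbation, countably many hyperplanes suffice exactly when $a<1$. For $d=1$ the possible orders are exactly $1$, $\log(1/\varepsilon)$, $\varepsilon^{-1/2}$ and $\varepsilon^{-1}$. We apply the results to certificates of weak efficiency in multiobjective linear programming.

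*Keywords:* convex polyhedra, row parameters, permanent separating hyperplane, covering number, finite adaptability

*MSC 2020:* 90C31, 52B99, 52C17, 90C29

## 1. Introduction

A separating hyperplane certifies that two convex sets do not overlap. When the data are uncertain, one would like to fix such a certificate in advance. Hladík [7] studied two convex polyhedral sets with parameters in one constraint row; column parameters are treated in [6]. He described the parameters for which the sets are separable. He also gave a test for a *permanent* separating hyperplane, which works for all parameters from a given polytope $\mathcal Z$. This test can fail although the sets are separable for each parameter in $\mathcal Z$. We ask how many hyperplanes are needed in that case.

Let $N(\varepsilon)$ be this number when an error $\varepsilon$ in the parameters is tolerated, and let $d=\dim\mathcal Z$. An $\varepsilon$-net of $\mathcal Z$ gives $N(\varepsilon)=O(\varepsilon^{-d})$. We determine the true exponent for every fixed instance. Although all the data are polyhedral, it need not be an integer. The exponents that occur are precisely
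$$0,\ \tfrac12,\ \tfrac23,\ \tfrac34,\ \dots,\ 1,\ \tfrac32,\ \tfrac53,\ \tfrac74,\ \dots,\ 2,\ \tfrac52,\ \dots$$
Our upper and lower bounds differ by at most the factor $\log^d(1/\varepsilon)$. They agree up to constants when $d=1$, and for suitable instances of every exponent.

The closest earlier work concerns finite adaptability, introduced by Bertsimas and Caramanis [2], in which finitely many decisions are prepared for an uncertain problem. Kedad-Sidhoum, Medvedev and Meunier [9] corrected the conditions for its convergence. Kurtz [10] bounded the number of decisions needed when they are integral. Rezaei, Wei and Han [13] proved a convergence rate under Hölder assumptions, which for Lipschitz data corresponds to the net bound above. We know of no earlier result giving the exponent of an individual separation problem, or the set of possible exponents.

Our upper bound borrows the idea of covering a polytope by dyadic boxes whose sides are proportional to slacks; see Naszódi and Venzin [11], and the coverings by Macbeath regions in Arya, da Fonseca and Mount [1]. The additional feature here is that a hyperplane determines its equation only up to a positive factor. This freedom produces the term $-1/k$.

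Throughout, $\mathcal X^*=\{z: z^Ty\ge0\ \forall y\in\mathcal X\}$ is the dual cone and $\mathcal X^\perp$ the orthogonal complement of $\mathcal X$. Norms are Euclidean unless indicated otherwise. The letters $c,C$ denote positive constants that depend on the data but not on $\varepsilon$, and they may change from line to line. The same convention applies to $O(\cdot)$ and $\Theta(\cdot)$. Standard facts on polyhedral cones and their faces can be found in Rockafellar [14].

## 2. Basic definitions and theorems

As in [7], two convex sets in $\mathbb R^n$ are *separable* if both have dimension $n$ and they lie in opposite closed half-spaces of some hyperplane.

Let $\mathcal M_1,\mathcal M_2\subseteq\mathbb R^n$ be convex polyhedral sets of dimension $n$. For $z=(\lambda,\nu)\in\mathbb R^{n+1}$ put
$$\mathcal M_1(z)=\{x\in\mathcal M_1:\lambda^Tx\le\nu\}.$$
The *solution set* consists of all $z$ for which $\mathcal M_1(z)$ and $\mathcal M_2$ are separable. We fix a non-empty convex polytope $\mathcal Z$ of dimension $d$ in the solution set. We assume $\operatorname{int}\mathcal M_1\cap\operatorname{int}\mathcal M_2\ne\emptyset$, since otherwise a hyperplane separating $\mathcal M_1$ from $\mathcal M_2$ is permanent.

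**Definition 1.** For $\varepsilon\ge0$, let $N(\varepsilon)$ be the least cardinality of a family of hyperplanes with the following property. For each $z\in\mathcal Z$ there is $z'\in\mathbb R^{n+1}$ with $\|z'-z\|\le\varepsilon$ such that some member of the family separates $\mathcal M_1(z')$ and $\mathcal M_2$.

Thus a permanent separating hyperplane exists if and only if $N(0)=1$. Introduce the polyhedral cones
$$\mathcal Y_j=\operatorname{cl\,cone}\{(x,-1):x\in\mathcal M_j\},\qquad \mathcal Y=\mathcal Y_1\cap\mathcal Y_2,\qquad \mathcal K=\mathcal Y_1^*,\qquad\mathcal L=\mathcal Y_2^*,$$
so that $\mathcal Y^*=\mathcal K+\mathcal L$. We identify $z$ with the affine function $\lambda^Tx-\nu$. Then $\mathcal K$ and $\mathcal L$ consist of the functions non-negative on $\mathcal M_1$ and on $\mathcal M_2$, respectively. Fix finitely many generators $y_i$, $i\in I$, of the cone $\mathcal Y_1$.

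Since the interiors of $\mathcal M_1$ and $\mathcal M_2$ meet, we have $\mathcal K\cap-\mathcal L=\{0\}$. By compactness,
$$\|h\|\le C\|p+h\|\qquad\text{for all }p\in\mathcal K,\ h\in\mathcal L.\tag{2.1}$$
We use two known results, the first restated in our notation.

**Theorem 1** (Hladík [7, Theorems 3 and 4, Proposition 1]). *The solution set is $(\mathcal K+\mathcal L)\setminus\mathcal K$.*

**Theorem 2** (Hoffman [8]). *For every matrix $M$ there is $C$ such that $\operatorname{dist}(x,\{x':Mx'\le b\})\le C\|(Mx-b)^+\|$ for all $x$ and all $b$ for which the system is solvable.*

Put $\mathcal C(h)=\mathcal K+\mathbb R_+h$. The next lemma is a form of the description of separating hyperplanes in Grygarová [5] and Hladík [7, Proposition 2].

**Lemma 1.** *Let $z\notin\mathcal K$ and $h=(r,s)$. The equation $r^Tx=s$ defines a hyperplane with $\mathcal M_1(z)$ on the side $r^Tx\le s$ and $\mathcal M_2$ on the other side if and only if $h\in\mathcal L$ and $z\in\mathcal C(h)$.*

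*Proof.* The condition on $\mathcal M_2$ means $h\in\mathcal L$. The set $\mathcal M_1(z)$ has full dimension. By the Farkas lemma, $r^Tx\le s$ holds on it if and only if $uz-h\in\mathcal K$ for some $u\ge0$. For non-zero $h\in\mathcal L$, the value $u=0$ is excluded by (2.1).

Conversely, $z\in\mathcal C(h)\setminus\mathcal K$ forces $h\ne0$ and a positive coefficient of $h$, so both inequalities hold. They exclude $r=0$, which would give $s=0$ as well. □

We say that $h\in\mathcal L$ *$\varepsilon$-serves* $z$ if $\operatorname{dist}(z,\mathcal C(h))\le\varepsilon$, and that it *serves* $z$ if $z\in\mathcal C(h)$. From now on $\varepsilon$ is small; in particular, $\varepsilon\le\frac12\operatorname{dist}(\mathcal Z,\mathcal K)$. By Lemma 1, $N(\varepsilon)$ is the least number of vectors of $\mathcal L$ needed to $\varepsilon$-serve all points of $\mathcal Z$.

In Section 3 we define the exponent, and in Section 4 we prove that it governs $N(\varepsilon)$. Section 5 determines its possible values. Section 6 deals with $\varepsilon=0$, Section 7 with $d=1$, and Section 8 with multiobjective linear programming.

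## 3. Contact faces

**Definition 2.** For a non-empty set $\mathcal S\subseteq\mathcal Z$, let $\mathcal T(\mathcal S)=\mathcal Y\cap\mathcal S^\perp$. The *contact face* $\mathcal F(\mathcal S)$ is the smallest face of $\mathcal Y_1$ containing $\mathcal T(\mathcal S)$. The *rank* $\rho(\mathcal S)$ is the dimension of the space spanned by the restrictions of the linear forms $z\in\mathcal S$ to $\mathcal F(\mathcal S)$.

For bounded $\mathcal M_1$ the meaning is as follows. Take the points of $\mathcal M_1\cap\mathcal M_2$ that lie on all hyperplanes $\lambda^Tx=\nu$ from $\mathcal S$. The contact face corresponds to the smallest face of $\mathcal M_1$ containing these points.

Enlarging $\mathcal S$ can only shrink $\mathcal F(\mathcal S)$. Also, a relative interior point of $\mathcal T(\mathcal S)$ lies in the relative interior of $\mathcal F(\mathcal S)$.

**Definition 3.** Let $g=\max_{\mathcal S}\rho(\mathcal S)$. If $g\ge1$, a *chain* is a sequence $\mathcal S_1\subseteq\mathcal S_2\subseteq\cdots$ of subsets of $\mathcal Z$, each of rank $g$, such that
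$$\mathcal S_{j-1}\perp\mathcal F(\mathcal S_j)\qquad\text{for }j\ge2.$$
Let $k$ be the greatest length of a chain. The *separation exponent* is $a=g-1/k$. If $g=0$, we put $a=0$.

**Lemma 2.** *Let $g\ge1$. Then $gk\le d+1$. If $\mathcal M_1$ has a vertex, then also $(g+1)k\le n+1$.*

*Proof.* Consider a chain and write $\mathcal F_j=\mathcal F(\mathcal S_j)$. Restriction to $\mathcal F_j$ has rank $g$ on $\operatorname{span}\mathcal S_j$ and annihilates $\mathcal S_{j-1}$. Each term therefore raises the dimension of the span by at least $g$. Since $\dim\operatorname{span}\mathcal Z\le d+1$, the first claim follows.

If $\mathcal M_1$ has a vertex, then $\mathcal F_{k+1}=\{0\}$ is a face of $\mathcal Y_1$. For $j\le k$, the set $\mathcal S_j$ vanishes on $\mathcal F_{j+1}$ but not on $\mathcal F_j$. Hence $\mathcal F_{j+1}$ is a proper face of $\mathcal F_j$. The set $\mathcal S_j$ also vanishes at a relative interior point of $\mathcal F_j$, and this point is outside $\operatorname{span}\mathcal F_{j+1}$. Thus $\dim\mathcal F_j\ge\dim\mathcal F_{j+1}+1+g$, and we sum over $j$. □

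The exponent can be found by a finite computation. Indeed, $\mathcal F(\mathcal S)$ depends only on the smallest face of $\mathcal Z$ containing $\mathcal S$, so $g$ is attained at a face of $\mathcal Z$. If $\mathcal Z_j$ is the smallest face containing the term $\mathcal S_j$ of a chain, we may replace $\mathcal S_k$ by $\mathcal Z_k$ and every other $\mathcal S_j$ by $\mathcal Z_j\cap\mathcal F(\mathcal Z_{j+1})^\perp$. So only nested sequences of faces of $\mathcal Z$ need to be inspected.

The next lemma says that a separating hyperplane is rigid on the contact face and has some freedom elsewhere.

**Lemma 3.** *Let $\emptyset\ne\mathcal S\subseteq\mathcal Z$.*

(a) *For each $y\in\operatorname{span}\mathcal F(\mathcal S)$ there is $C$ such that*
$$|y^Tp|\le C\operatorname{dist}(p+h,\operatorname{span}\mathcal S)\qquad\text{for all }p\in\mathcal K,\ h\in\mathcal L.$$

(b) *If $\mathcal S$ is finite and $v$ is the sum of its elements, then $v=p+h$ for some $p\in\mathcal K$, $h\in\mathcal L$ such that $y_i^Tp>0$ whenever $y_i\notin\mathcal F(\mathcal S)$.*

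*Proof.* (a) Take $y^*\in\mathcal T(\mathcal S)$ in the relative interior of $\mathcal F(\mathcal S)$, and $\eta>0$ with $y^*\pm\eta y\in\mathcal F(\mathcal S)$. Then $\eta|y^Tp|\le p^Ty^*\le(p+h)^Ty^*$. The claim follows because $y^*\perp\mathcal S$.

(b) All elements of $\mathcal S$ are non-negative on $\mathcal Y$, so $\mathcal Y\cap v^\perp=\mathcal T(\mathcal S)$. Choose $p_0\in\mathcal K$ with $\mathcal Y_1\cap p_0^\perp=\mathcal F(\mathcal S)$. At each of finitely many generators of $\mathcal Y$, either $v$ is positive or both $v$ and $p_0$ vanish. Hence $v-\eta p_0\in\mathcal Y^*=\mathcal K+\mathcal L$ for small $\eta>0$, which gives the decomposition. □

## 4. The number of separating hyperplanes

We begin with the lower bound.

**Proposition 1.** *We have $N(\varepsilon)\ge c\varepsilon^{-a}$. If $g\ge2$, then $N(0)$ is the cardinality of the continuum.*

*Proof.* We may assume $g\ge1$. Take a chain $\mathcal S_1,\dots,\mathcal S_k$. For each $j$ choose $w_{j1},\dots,w_{jg}\in\mathcal S_j$ with linearly independent restrictions to $\mathcal F(\mathcal S_j)$. Choose $y_{j1},\dots,y_{jg}\in\operatorname{span}\mathcal F(\mathcal S_j)$ so that $y_{jl}^Tw_{jl'}$ is $1$ for $l=l'$ and $0$ otherwise.

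Put $\delta=\varepsilon^{1/k}$. For $\xi\in[0,1]^{k\times g}$ with $\xi_{11}=1$, let
$$z(\xi)=\sum_{j=1}^k\delta^{j-1}\sum_{l=1}^g\xi_{jl}w_{jl}.$$
This is a point of $\mathcal Z$ multiplied by a number in $[1,gk]$. If $h$ $\varepsilon$-serves that point, then
$$z(\xi)=p+th+O(\varepsilon),\qquad p\in\mathcal K,\ t\ge0.$$

The distance of $p+th$ from $\operatorname{span}\mathcal S_j$ is $O(\delta^j)$, so Lemma 3(a) gives $y_{jl}^Tp=O(\delta^j)$. By the chain condition, $y_{jl}^Tz(\xi)=\delta^{j-1}\xi_{jl}+O(\delta^j)$. Therefore
$$t\zeta=\xi+O(\delta),\qquad\text{where }\zeta_{jl}=\delta^{1-j}y_{jl}^Th.$$
Since $\xi_{11}=1$, we obtain $\zeta_{11}\ne0$ and $\xi=\zeta/\zeta_{11}+O(\delta)$.

The right-hand side does not involve $t$. Each $h$ thus accounts for a set of diameter $O(\delta)$ in a cube of dimension $gk-1$. At least $c\delta^{-(gk-1)}=c\varepsilon^{-a}$ vectors are needed.

For $\varepsilon=0$, use only $\mathcal S_1$ and the points $\sum_l\xi_{1l}w_{1l}$. All error terms vanish, so each $h$ accounts for at most one point of a cube of dimension $g-1$. On the other hand, one hyperplane for each parameter always suffices. □

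For the upper bound, cut $\mathcal Z$ by the hyperplanes $y_i^\perp$ and triangulate the $d$-dimensional pieces. We obtain a finite family $\Sigma$ of simplices covering $\mathcal Z$, on each of which no $y_i$ takes both signs.

Fix one simplex and an ordering $w_1,\dots,w_m$ of its vertices, where $m=d+1$. Write
$$\mathcal S_j=\{w_1,\dots,w_j\},\qquad\mathcal F_j=\mathcal F(\mathcal S_j),\qquad\rho_j=\rho(\mathcal S_j).$$
With the convention $\min\emptyset=m+1$, define
$$\alpha_i=\min\{j:y_i^Tw_j\ne0\},\qquad\beta_i=\min\{j:y_i\notin\mathcal F_j\},\qquad J_i=\{j:\alpha_i\le j<\beta_i\}.$$
The face $\mathcal F_j$ is generated by the $y_i$ with $\beta_i>j$. For $\ell\in\mathbb R^m_+$ put $\ell(J)=\sum_{j\in J}\ell_j$ and $|\ell|=\sum_j\ell_j$, and let
$$\mu(\ell)=\max_{i\in I}\ell(J_i),\qquad E(\ell)=\sum_{j=1}^m\rho_j\ell_j-\mu(\ell).$$

Let $\varepsilon=2^{-T}$ with an integer $T$. Consider the points
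$$z(\xi)=\sum_{j=1}^m\xi_jw_j,\qquad1=\xi_1\ge\xi_2\ge\dots\ge\xi_m\ge\varepsilon.\tag{4.1}$$
We divide them into *cells* $\delta_j/2<\xi_j\le\delta_j$, where $1=\delta_1\ge\dots\ge\delta_m\ge\delta_{m+1}=\varepsilon$ are powers of two. A cell is labelled by the vector $\ell$ with $\ell_j=\log_2(\delta_j/\delta_{j+1})$. This vector is integral and $|\ell|=T$.

**Lemma 4.** *The points of the cell $\ell$ can be $C\varepsilon$-served by at most $C2^{E(\ell)}$ vectors, with $C$ independent of $\ell$ and $T$.*

*Proof.* **Step 1: choice of hyperplanes.** Decompose $w_1+\dots+w_j=p_j+h_j$ by Lemma 3(b). With $\xi_{m+1}=0$, put
$$h(\xi)=\sum_{j=1}^m(\xi_j-\xi_{j+1})h_j\in\mathcal L.$$
Then $z(\xi)-h(\xi)=\sum_j(\xi_j-\xi_{j+1})p_j$, and $y_i^Tp_j>0$ for all $j\ge\beta_i$. Hence $y_i^T(z(\xi)-h(\xi))\ge c\,\xi_{\beta_i}$. For some constant $c_0>0$, we thus have on the cell
$$y_i^T(z(\xi)-h(\xi))\ge c_0(\delta_{\beta_i}-\varepsilon)\qquad\text{for all }i\in I.\tag{4.2}$$

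**Step 2: normalization.** Write $\mu=\mu(\ell)$. If $\mu=0$, put $t(\xi)=1$. Otherwise choose $i_0$ with $\ell(J_{i_0})=\mu$, so that $\delta_{\alpha_{i_0}}=2^\mu\delta_{\beta_{i_0}}$, and put
$$t(\xi)=\delta_{\alpha_{i_0}}\big/\,|y_{i_0}^Tz(\xi)|.$$
The non-zero numbers $y_{i_0}^Tw_j$ have the same sign, so there is no cancellation in the denominator. In both cases $c_1\le t(\xi)\le C_1$ for some constants $c_1,C_1>0$. Define
$$\tilde z(\xi)=t(\xi)z(\xi),\qquad\|z\|_\delta=\max_i|y_i^Tz|/\delta_{\beta_i},\qquad\theta=\min\{1,c_0c_1\}.$$

Let $X$ be a maximal set of coefficient vectors $\xi$ in the cell whose points $\tilde z(\xi)$ have mutual distances at least $\theta$ in the seminorm $\|\cdot\|_\delta$. For every $\xi'$ in the cell there is $\xi\in X$ with $\|\tilde z(\xi')-\tilde z(\xi)\|_\delta<\theta$. By (4.2),
$$y_i^T\big(\tilde z(\xi')-t(\xi)h(\xi)\big)\ge t(\xi)c_0(\delta_{\beta_i}-\varepsilon)-\theta\delta_{\beta_i}\ge-C\varepsilon .$$
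By Theorem 2, $h(\xi)$ $C\varepsilon$-serves $z(\xi')$. It remains to bound $|X|$.

**Step 3: scaled copies.** Consider the $2^\mu|X|$ points
$$(1+q2^{-\mu})\,\tilde z(\xi),\qquad\xi\in X,\quad q=0,\dots,2^\mu-1.$$
Their mutual $\|\cdot\|_\delta$-distances are at least $\theta$. For equal $q$ this follows from the choice of $X$. For different $q$, the values of $y_{i_0}$ differ by at least $2^{-\mu}\delta_{\alpha_{i_0}}=\delta_{\beta_{i_0}}$. All these points lie in
$$\mathcal B=\Big\{\sum_j\eta_jw_j:0\le\eta_j\le2C_1\delta_j\Big\}.$$

**Step 4: partition of $\mathcal B$.** For $j=0,\dots,m$ let $\pi_j(z)=(y_i^Tz)_{i:\beta_i>j}$. We refine a partition of $\mathcal B$ in stages, so that after stage $j$ the $\pi_j$-image of each part has diameter less than $\theta\delta_{j+1}$. Stage $0$ needs $O(1)$ parts.

Before stage $j\ge1$, the $\pi_j$-image of a part has diameter less than $\theta\delta_j$. It lies within $C\delta_{j+1}$ of the subspace $\pi_j(\operatorname{span}\mathcal S_j)$, whose dimension is $\rho_j$. So it suffices to split each part into $C(\delta_j/\delta_{j+1})^{\rho_j}$ pieces.

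We end with at most $C2^{\sum_j\rho_j\ell_j}$ parts. Stage $\beta_i-1$ controls the coordinate $i$, so two points of one part have $\|\cdot\|_\delta$-distance less than $\theta$. Therefore $2^\mu|X|\le C2^{\sum_j\rho_j\ell_j}$. □

The next proof uses the familiar device of rounding a fractional packing of intervals by equally spaced points.

**Lemma 5.** *We have $E(\ell)\le a|\ell|$ for all $\ell\in\mathbb R^m_+$. If $k\ge2$ and $gk=m$, then*
$$E(\ell)\le a|\ell|-c\,\big\|\ell-|\ell|\ell^*\big\|,$$
*where $\ell^*$ has entries $1/k$ in the positions $g,2g,\dots,kg$ and zeros elsewhere.*

*Proof.* The case $g=0$ is immediate. Let $g\ge1$ and $G=\{j:\rho_j=g\}$. The definitions of $\alpha_i$ and $\beta_i$ give two facts:

- Every $j\in G$ belongs to some $J_i$, because some generator of $\mathcal F_j$ is not orthogonal to $\mathcal S_j$.
- If $j<j'$ and no $J_i$ contains both, then $\mathcal S_j\perp\mathcal F_{j'}$.

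Write $\mu=\mu(\ell)$. We claim that $\ell(G)\le k\mu$. Assume $\ell(G)>0$, so that $\mu>0$ by the first fact. Divide $[0,\ell(G)]$ into consecutive segments of lengths $\ell_j$, $j\in G$, in increasing order of $j$.

Take $u\in(0,\mu)$ such that the points $u,u+\mu,u+2\mu,\dots$ avoid all ends of the segments. Those below $\ell(G)$ fall into segments with indices $j_1\le j_2\le\cdots$. No $J_i$ contains two consecutive indices of this sequence, since otherwise $\ell(J_i)>\mu$. By the two facts, the indices are distinct and $\mathcal S_{j_1},\mathcal S_{j_2},\dots$ is a chain. It has at most $k$ terms, and letting $u\to0$ proves the claim. Consequently,
$$E(\ell)\le(g-1)|\ell|+\ell(G)-\mu\le(g-1)|\ell|+\Big(1-\frac1k\Big)\ell(G)\le a|\ell|.$$

Now let $k\ge2$ and $gk=m$, and suppose that equality holds with $|\ell|=1$. Then $\ell(G)=1$ and $\mu=1/k$, so every admissible $u$ gives a chain with $k$ terms. Its indices satisfy $j_1\ge g$, $j_{s+1}\ge j_s+g$ and $j_k\le gk$. Thus $j_s=sg$ for every admissible $u$. It follows that $\ell_{sg}\ge1/k$ for all $s$, that is, $\ell=\ell^*$.

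The continuous piecewise linear function $a|\ell|-E(\ell)$ is therefore positive on the simplex $|\ell|=1$, except possibly at $\ell^*$. Triangulate this simplex, with $\ell^*$ as a vertex, so that the function is linear on each piece. The asserted inequality holds at the vertices for some $c>0$. It extends to all $\ell$ by convexity of the norm and by homogeneity. □

**Theorem 3** (Growth of $N(\varepsilon)$). *Under the assumptions of Section 2, for all sufficiently small $\varepsilon>0$,*
$$c\,\varepsilon^{-a}\le N(\varepsilon)\le C\,\varepsilon^{-a}\log^d(1/\varepsilon).$$
*If $g\ge1$ and $gk=d+1$, then $N(\varepsilon)=\Theta(\varepsilon^{-a})$.*

*Proof.* The lower bound is Proposition 1.

Take a point of $\mathcal Z$ and a simplex of $\Sigma$ containing it. Order the barycentric coordinates decreasingly, divide them by the largest one, and raise those below $\varepsilon$ to $\varepsilon$. This gives a point (4.1) within $C\varepsilon$ of a multiple of the original point, with a factor in $[1,m]$. As the sets $\mathcal C(h)$ are cones, Lemma 4 yields
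$$N(C\varepsilon)\le C\sum\ \sum_{\ell\in\mathbb Z^m_+,\ |\ell|=T}2^{E(\ell)},$$
where the outer sum runs over the finitely many ordered simplices.

By Lemma 5, the inner sum is at most $(T+1)^d2^{aT}$. If $k\ge2$ and $gk=m$, it is at most
$$2^{aT}\sum_{\ell\in\mathbb Z^m}2^{-c\|\ell-T\ell^*\|}\le C2^{aT}.$$
If $k=1$ and $g=m$, then $a=d$ and an $\varepsilon$-net of $\mathcal Z$ suffices. Monotonicity of $N$ extends the bounds to all small $\varepsilon$. □

## 5. Attainable exponents

The restrictions in Lemma 2 are the only ones.

**Theorem 4** (Description of the set of exponents). *Let $n\ge1$ and $0\le d\le n+1$. The separation exponents of instances in $\mathbb R^n$ with $\dim\mathcal Z=d$, in which $\mathcal M_1$ has a vertex, form the set*
$$\{g-1/k:\ g,k\ge1\text{ integers},\ gk\le d+1,\ (g+1)k\le n+1\}.$$
*Each value is attained with bounded $\mathcal M_1$ and $\mathcal M_2$. If $n$ and $\mathcal M_1$ are unrestricted, the exponents are exactly the numbers $g-1/k$ with $gk\le d+1$.*

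*Proof.* Necessity is Lemma 2; the value $0$ corresponds to $g=k=1$.

For sufficiency, let $\mathcal M_1$ be an $n$-simplex. Its barycentric coordinates are affine functions forming a basis of $\mathbb R^{n+1}$. In the corresponding coordinates, $\mathcal Y_1$ and $\mathcal K$ are non-negative orthants. Divide these functions into blocks
$$B_j=\{\varphi_{j0},\varphi_{j1},\dots,\varphi_{jg}\},\qquad j=1,\dots,k,$$
and a possibly empty remainder $B_0$. For $1\le j\le k$ and $1\le l\le g$ define
$$w_{jl}=\varphi_{jl}-\varphi_{j0}+\sum_{\varphi\in B_0\cup\dots\cup B_{j-1}}\varphi,$$
and let
$$\mathcal M_2=\{x\in\mathcal M_1:\varphi_{jl}(x)\ge\varphi_{j0}(x)\text{ for all }j,l\}.$$

The $w_{jl}$ are linearly independent and non-negative on $\mathcal M_2$. Their convex hull $\mathcal Z_0$ has dimension $gk-1$. If $j$ is the last block used in a convex combination of the $w_{jl}$, then the coefficient of $\varphi_{j0}$ is negative. Hence $\mathcal Z_0$ avoids $\mathcal K$ and lies in the solution set.

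Let $\mathcal S\subseteq\mathcal Z_0$, and let $j$ be the last block used by a point of $\mathcal S$. Some $w_{jl}$ vanishes on $\mathcal T(\mathcal S)$. Thus all coordinates in $B_0\cup\dots\cup B_{j-1}$ vanish on $\mathcal T(\mathcal S)$, and so on $\mathcal F(\mathcal S)$. Only $w_{j1},\dots,w_{jg}$ can then contribute to the rank, which gives $\rho(\mathcal S)\le g$.

For $\mathcal S_j=\{w_{sl}:s\le j\}$, the cone $\mathcal T(\mathcal S_j)$ contains the vector with coordinates $0$ in the blocks $B_0,\dots,B_{j-1}$ and $1$ elsewhere. So $\mathcal F(\mathcal S_j)$ is exactly the face on which these blocks vanish. It follows that $\mathcal S_1,\dots,\mathcal S_k$ is a chain of rank $g$. By Lemma 2, no chain in $\mathcal Z_0$ is longer.

To reach dimension $d$, add $d-gk+1$ points from $\operatorname{int}\mathcal Y^*$, each outside the affine hull of the preceding points. Choose them so close to $w_{11}$ that the new convex hull $\mathcal Z$ still avoids $\mathcal K$. Every point of $\mathcal Z\setminus\mathcal Z_0$ lies in $\operatorname{int}\mathcal Y^*$. A set containing such a point has contact face $\{0\}$ and rank $0$, so $g$ and $k$ do not change. □

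By Theorem 3, the instance with $\mathcal Z=\mathcal Z_0$ has $N(\varepsilon)=\Theta(\varepsilon^{-(g-1/k)})$, with no logarithmic factor. In general, however, the power $d$ of the logarithm cannot be lowered.

**Example 1.** Let $\mathcal M_1$ be a simplex in $\mathbb R^{2d+1}$ with barycentric coordinates $\varphi_j,\psi_j$, $j=0,\dots,d$. Let $\mathcal M_2$ be its part where $\varphi_j\ge\psi_j$ for all $j$. Let $\mathcal Z$ consist of the functions
$$z(s)=\varphi_0-\psi_0+\sum_{j=1}^ds_j(2\varphi_j-\psi_j),\qquad s\in[0,1]^d.$$
The function $\varphi_0-\psi_0+\sum_j\sigma_j(\varphi_j-\psi_j)$, with $\sigma\ge0$, serves the box $\sigma_j/2\le s_j\le\sigma_j$. Hence $N(\varepsilon)=O(\log^d(1/\varepsilon))$ and $a=0$.

Conversely, any $h=\sum_j(u_j\varphi_j-v_j\psi_j)\in\mathcal L$ satisfies $u_j\ge v_j$. If it $\varepsilon$-serves $z(s)$, then for some $t>0$ comparison of coefficients gives
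$$tv_0=1+O(\varepsilon),\qquad s_j-C\varepsilon\le tv_j\le2s_j+C\varepsilon.$$
Thus $s_j-C\varepsilon\le v_j/v_0\le2s_j+C\varepsilon$. Distinct points whose coordinates are powers of $1/4$ exceeding a large multiple of $\varepsilon$ therefore need distinct hyperplanes. So $N(\varepsilon)=\Theta(\log^d(1/\varepsilon))$.

We do not determine the exact logarithmic factor for all instances with $d\ge2$.

## 6. Exact separation

We now turn to $N(0)$. Its finiteness is decided on segments, and no unbounded growth of $N(\varepsilon)$ is slower than logarithmic.

**Theorem 5** (Finite families). *Exactly one of the following holds.*

1. *$N(0)$ is finite.*
2. *$\mathcal Z$ contains a segment that needs at least $c\log(1/\varepsilon)$ vectors to be $\varepsilon$-served, for all small $\varepsilon>0$.*

*Proof.* The two statements exclude each other. For $u\in\mathcal Z$ let
$$\mathcal H(u)=\{h\in\mathcal L:u-h\in\mathcal K\},$$
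which is a non-empty polyhedral set. For $h\in\mathcal H(u)$, the tangent cone of $\mathcal C(h)$ at $u$ is
$$\mathcal D(h)=\mathcal C(h)+\mathbb Ru=\mathcal K+\mathbb R(u-h)+\mathbb Ru .$$
The cone $\mathcal K+\mathbb R(u-h)$ depends only on the set of $i$ with $y_i^T(u-h)=0$. So, for fixed $u$, there are only finitely many distinct cones $\mathcal D(h)$. Since $\mathcal C(h)$ is polyhedral, it coincides with $\mathcal D(h)$ near $u$.

Suppose first that these cones cover $\mathcal Z$ for every $u$. Choosing one $h$ for each cone, we serve a neighbourhood of $u$ in $\mathcal Z$ with finitely many vectors. By compactness, $N(0)$ is finite.

Otherwise there are $u,w\in\mathcal Z$ such that $\operatorname{dist}(w,\mathcal D(h))\ge c$ for all $h\in\mathcal H(u)$. Put $u_\sigma=(1-\sigma)u+\sigma w$. Suppose that some $h$ $\varepsilon$-serves both $u_\sigma$ and $u_{\sigma'}$, where $0\le\sigma\le\sigma'\le1$. After rescaling $h$,
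$$u_\sigma=p+h+O(\varepsilon),\qquad u_{\sigma'}=p'+th+O(\varepsilon),\qquad p,p'\in\mathcal K,\ t\ge0.$$
We have $\|h\|\ge\operatorname{dist}(\mathcal Z,\mathcal K)-\varepsilon\ge c$, while $\|th\|\le C$ by (2.1). Thus $t\le C$.

By Theorem 2 there is $h_0\in\mathcal H(u)$ with $\|h-h_0\|\le C(\sigma+\varepsilon)$. As $\mathcal D(h_0)$ contains the line $\mathbb Ru$,
$$c\sigma'\le\operatorname{dist}(u_{\sigma'},\mathcal D(h_0))\le\operatorname{dist}(u_{\sigma'},\mathcal C(h_0))\le C(\sigma+\varepsilon).$$
For a large constant $R$, the points $u_\sigma$ with $\sigma=R^{-j}\ge\varepsilon$, $j=0,1,\dots$, therefore need distinct vectors. □

**Theorem 6** (Countable families). *If $a<1$, then $N(0)$ is at most countable. If $a\ge1$, then $N(0)$ is the cardinality of the continuum.*

*Proof.* The condition $a\ge1$ means $g\ge2$, and Proposition 1 applies.

Let $g\le1$. Let $\Delta$ be a face of a simplex of $\Sigma$, and let $z$ be a relative interior point of $\Delta$. Then $\mathcal F(\{z\})=\mathcal F(\Delta)$; denote this face by $\mathcal F$. By Lemma 3(b), $z=p+h$ with $y_i^Tp>0$ for all $y_i\notin\mathcal F$.

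For $z'\in\Delta$ near $z$ there is $t$ near $1$ such that $z'-tz\perp\mathcal F$. If $\rho(\Delta)=0$, take $t=1$. If $\rho(\Delta)=1$, the restriction of $z$ to $\mathcal F$ is non-zero, because no $y_i$ takes both signs on $\Delta$. It therefore spans all the restrictions, and $t$ depends continuously on $z'$.

For $z'$ close enough to $z$ we obtain
$$z'-th=tp+(z'-tz)\in\mathcal K.$$
So $h$ serves a neighbourhood of $z$ in $\Delta$. Countably many such neighbourhoods cover the relative interior of $\Delta$, and finitely many such relative interiors cover $\mathcal Z$. □

## 7. A segment of parameters

For $d=1$ the preceding results leave no gap.

**Theorem 7** (Classification for $d=1$). *If $\mathcal Z$ is a segment, then exactly one of the following holds:*
$$N(0)<\infty,\qquad N(\varepsilon)=\Theta(\log(1/\varepsilon)),\qquad N(\varepsilon)=\Theta(\varepsilon^{-1/2}),\qquad N(\varepsilon)=\Theta(\varepsilon^{-1}).$$
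*All four cases occur in $\mathbb R^2$.*

*Proof.* By Lemma 2, either $a=0$, or $(g,k)$ is $(1,2)$ or $(2,1)$. In the first case, combine Theorems 3 and 5. In the other two cases $gk=d+1$, so Theorem 3 gives the exact order. Example 2 provides the instances. □

**Example 2.** Let $\mathcal M_2$ be the triangle with vertices $(0,0)$, $(1,-1)$ and $(-1,-1)$. Let $z_s$, $s\in[0,\frac14]$, be the row given in the table. The strip is $\mathbb R\times[-1,1]$ and the rectangle is $[-2,2]\times[-1,1]$.

| $\mathcal M_1$ | parametric row | order of $N(\varepsilon)$ |
|---|---|---|
| strip | $s-x_2\le0$ | $1$ |
| rectangle | $s(x_1+1)-x_2\le0$ | $\log(1/\varepsilon)$ |
| strip | $s(x_1+1)-x_2\le0$ | $\varepsilon^{-1/2}$ |
| strip | $sx_1-x_2\le0$ | $\varepsilon^{-1}$ |

In the first case, the line $x_2=0$ is permanent. In the fourth case, all the lines pass through the origin, which is interior to the strip. So $\mathcal F(\mathcal Z)=\mathcal Y_1$ and $g=2$.

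In the two middle cases, $\mathcal F(\{z_0\})=\mathcal Y_1$, and every other set $\mathcal S$ has $\mathcal T(\mathcal S)=\{0\}$.

For the rectangle this gives $g=k=1$. The only line separating at $s=0$ is $x_2=0$, and it fails for every $s>0$. Since each line serves a closed set of parameters, $N(0)$ is infinite.

For the strip, the smallest face of $\mathcal Y_1$ is the line spanned by $(1,0,0)$. The form $z_0$ vanishes on it, and the forms $z_s$ with $s>0$ do not. Hence $g=1$, and $\{z_0\}\subseteq\mathcal Z$ is a chain of length two.

The exponent $\frac12$ can also be seen directly. For $s>0$, the set $\mathcal M_1(z_s)$ has the vertices $(1/s-1,1)$ and $(-1/s-1,-1)$. A line $x_2=\sigma x_1$ with $\sigma>0$ separates exactly when $|1/s-1/\sigma|\le1$. One such line thus serves an interval of length of order $s^2$, and $\int_0^{1/4}ds/(s^2+\varepsilon)=\Theta(\varepsilon^{-1/2})$. The same integral gives the passage time near a parabolic fixed point in Pomeau and Manneville [12].

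## 8. Consequences in multiobjective linear programming

Consider the problem
$$\max\{(Px,\lambda^Tx):x\in\mathcal M\},\qquad\lambda\in\Lambda,$$
where $\mathcal M\subseteq\mathbb R^n$ is a convex polyhedral set, $P$ is a fixed matrix of objectives, and $\Lambda$ is a $d$-dimensional polytope. Let $x_0\in\mathcal M$ be weakly efficient for every $\lambda\in\Lambda$. We assume that for each $\lambda\in\Lambda$ some direction $x\in\mathbb R^n$ satisfies $Px>0$ and $\lambda^Tx>0$.

A *certificate* for $\lambda$ is a non-zero vector $\gamma$ that is a non-negative combination of $\lambda$ and the rows of $P$, and such that $x_0$ maximizes $\gamma^Tx$ over $\mathcal M$. Weak efficiency is equivalent to optimality for a weighted sum with non-negative weights, not all zero (see Ehrgott [3]). By our assumption such a sum is non-zero, so every $\lambda\in\Lambda$ has a certificate.

Let $N_0(\varepsilon)$ be the least number of vectors such that each $\lambda\in\Lambda$ lies within $\varepsilon$ of an objective certified by one of them.

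**Theorem 8** (Number of certificates). *Under these assumptions there are positive integers $g,k$ with $gk\le d+1$ such that, for $a=g-1/k$ and all small $\varepsilon>0$,*
$$c\,\varepsilon^{-a}\le N_0(\varepsilon)\le C\,\varepsilon^{-a}\log^d(1/\varepsilon).$$
*Every such exponent occurs for a suitable $n$. The number $N_0(0)$ is at most countable if and only if $a<1$. For $d=1$, one of the four cases of Theorem 7 holds for $N_0$.*

*Proof.* Let $\mathcal K$ be the cone generated by the rows of $P$, and put
$$\mathcal L=\{h:h^T(x-x_0)\ge0\ \forall x\in\mathcal M\},\qquad\mathcal Z=-\Lambda.$$
A non-zero vector of $\mathcal K\cap-\mathcal L$ certifies every $\lambda$, and then $N_0\equiv1$. So let $\mathcal K\cap-\mathcal L=\{0\}$.

The assumption on directions gives $\mathcal Z\cap\mathcal K=\emptyset$. For $-\lambda\notin\mathcal K$, a vector $\gamma$ is a certificate exactly when $-\gamma\in\mathcal L$ and $-\lambda\in\mathcal C(-\gamma)$. Hence $\mathcal Z\subseteq(\mathcal K+\mathcal L)\setminus\mathcal K$, and $N_0(\varepsilon)$ is the least number of vectors that $\varepsilon$-serve $\mathcal Z$.

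The proofs of the bound $gk\le d+1$, of Theorems 3, 5 and 6, and of the alternative in Theorem 7 use only these properties of $\mathcal K$, $\mathcal L$ and $\mathcal Z$. They apply with $\mathcal Y_1=\mathcal K^*$ and $\mathcal Y_2=\mathcal L^*$.

To attain a given exponent, use the construction of Theorem 4 in the coordinates in which $\mathcal Y_1$ is the orthant. Take the identity matrix for $P$, and put $\mathcal M=\mathcal Y_2$, $x_0=0$ and $\Lambda=-\mathcal Z$. Each $z\in\mathcal Z$ is non-negative on $\mathcal M$ and has a negative coordinate, so both assumptions hold. □

When $\Lambda$ is a segment, weak efficiency for all its points can be verified with two weight vectors, one for each end point; see Goberna, Jeyakumar, Li and Vicente-Pérez [4]. Theorem 8 shows that a list of scalar objectives certifying the whole segment may nevertheless have to be infinite, and it gives the possible sizes of the approximate lists.
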